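\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bX}{\mathbf X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title[Convergence of every agent in swarm-based gradient descent]{Mass-Free Descent and Convergence of Every Agent\\ in Swarm-Based Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the convergence theory of the Swarm-Based Gradient Descent (SBGD) method of Lu, Tadmor and Zenginoglu. For an open and dense set of $C^2$ losses on $\R^d$, any $d+1$ consecutive steps of any agent deliver a descent which is independent of its mass. The number $d+1$ is sharp. Consequently every agent converges, at a geometric rate independent of the size of the swarm. For a residual set of losses the limits are strict local minimizers, provided the agents start outside a compact null set. Some restriction on the loss is necessary: we construct a smooth loss for which the minimizers of the swarm have a non-critical limit point. For arbitrary losses we show that the heaviest agents obey the descent bound of a single agent, which yields the \L ojasiewicz rates without assuming that the heaviest agent is the minimizer. Finally, on a family of Rastrigin landscapes in every dimension, large swarms are shown to find a remote global minimizer which no non-communicating agent can reach.
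\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent
The Swarm-Based Gradient Descent (SBGD) method of Lu, Tadmor and Zenginoglu \cite{LTZ} minimizes a non-convex loss $F$ with a crowd of agents which exchange mass. Each agent follows its own gradient, and its mass decides how much descent a trial step must deliver in order to be accepted. Very little is asked of a light agent. This lets it jump between basins, and it is also the main obstacle to analysis: the guaranteed descent vanishes together with the mass.

\medskip\noindent
The existing theory therefore follows only two sequences, the minimizers $\bX^n_-$ and the heaviest agents $\bX^n_+$. The main theorem of \cite{LTZ} asserts that subsequences of $\bX^n_-$ converge to critical points of equal height. Rates are derived there under the additional assumption that $\bX^n_-=\bX^n_+$. Tadmor and Zenginoglu \cite{TZ} extend this subsequential analysis to random descent directions. Other developments change the dynamics, by adding inertia \cite{GW} or Brownian noise \cite{DGLT}; the latter leads to global convergence through a mean-field limit. Here we keep the original, deterministic method.

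\medskip\noindent
Our main result is that, for an open and dense set of losses, the mass can be removed from the descent bound at the price of waiting $d+1$ steps:
\begin{equation}\label{eq:main}
F(\bx_i^{n+d+1})\le F(\bx_i^n)-c\,|\nabla F(\bx_i^n)|^2\qquad\text{for all agents $i$ and all times $n$}.
\end{equation}
The constant $c>0$ does not depend on the masses, the initial positions or the number of agents. It follows that \emph{every} agent converges, along the \emph{whole} sequence, at a \emph{geometric} rate (Theorem \ref{thm:main}). For a residual set of losses and almost all initial positions, the limits are \emph{strict local minimizers} (Theorem \ref{thm:minima}). The limits in \cite{LTZ} are called local minima, but only their criticality is argued there.

\medskip\noindent
Exceptional losses do exist. In fact, when all agents survive, the theorem of \cite{LTZ} fails for some $C^\infty$ losses (Theorem \ref{thm:counter}). We show that it holds for \emph{all} $C^2$ losses once the minimizers are replaced by the heaviest agents, and that the rates of \cite{LTZ} hold without the assumption $\bX^n_-=\bX^n_+$ (Theorems \ref{thm:leaders} and \ref{thm:rates}).

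\medskip\noindent
Section \ref{sec:alg} recalls the method and the known bounds. Section \ref{sec:leaders} treats the heaviest agents for arbitrary losses, and Section \ref{sec:swarm} treats the whole swarm for generic losses. The counterexamples are in Section \ref{sec:1D}. In Section \ref{sec:global} we turn to the global minimum. We prove, on a family of Rastrigin landscapes, the effect observed numerically in \cite{LTZ}: communication carries the swarm to a remote minimizer which independent agents miss.

\section{The SBGD algorithm}\label{sec:alg}

Let $F\in C^2(\R^d)$, and fix $\lambda,\gamma\in(0,1)$ and $h_0,p,q,\epsilon>0$. The method has three components.

\begin{itemize}
\item {\bf Agents}. There are $N$ agents, with positions $\bx_i^n$ and masses $m_i^n$, where $m_i^0=1/N$. We call $F(\bx^n_i)$ the height of agent $i$, and write $F^n_{\min}$, $F^n_{\max}$ for the extreme heights at time $n$.

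\item {\bf Communication}. Let $i_n$ be an agent of minimal height. Each other agent hands it a fraction of its mass,
\begin{equation}\label{eq:mass}
m_i^{n+1}=\big(1-(\eta_i^n)^p\big)m_i^n\quad(i\ne i_n),\qquad
\eta_i^n:=\frac{F(\bx_i^n)-F^n_{\min}}{F^n_{\max}-F^n_{\min}+\epsilon},
\end{equation}
so that the total mass remains $1$.

\item {\bf Backtracking}. Set $\widetilde m_i^{n+1}=m_i^{n+1}/\max_j m_j^{n+1}$. Then $\bx_i^{n+1}=\bx_i^n-h_i^n\nabla F(\bx_i^n)$, where $h_i^n$ is the first $h$ in the list $h_0,\gamma h_0,\gamma^2h_0,\ldots$ for which
\begin{equation}\label{eq:armijo}
F\big(\bx_i^n-h\nabla F(\bx_i^n)\big)\le F(\bx_i^n)-\lambda(\widetilde m_i^{n+1})^q\,h\,|\nabla F(\bx_i^n)|^2 .
\end{equation}
\end{itemize}

Ties are broken arbitrarily. No agent is removed; this is the setting of \cite[Remark 5.5]{LTZ}.\footnote{Numbered statements of \cite{LTZ,TZ} refer to the 2024 arXiv versions.} If $\widetilde m_i^{n+1}$ is replaced by $1$ in \eqref{eq:armijo}, we obtain the non-communicating method GD(BT).

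As in \cite{LTZ}, we consider runs which stay in a bounded region, and we take this region to be a closed ball $\Omega$. Since heights never increase, such a ball exists whenever $F$ is coercive. Let $L=L(F)$ be the maximum of $\|D^2F\|$ within distance $h_0\max_\Omega|\nabla F|$ of $\Omega$. By Taylor's formula, \eqref{eq:armijo} holds for every trial step with $hL\le2(1-\lambda)$. Hence
\begin{equation}\label{eq:hlow}
h_-\le h_i^n\le h_0,\qquad h_-:=\min\{h_0,\,2\gamma(1-\lambda)/L\}.
\end{equation}

\subsection{Why light agents are an obstacle}
Let $j_n$ be an agent of maximal mass at time $n$, with $j_0=i_0$, and put
\[
\bX^n_-:=\bx^n_{i_n},\qquad \bX^n_+:=\bx^n_{j_{n+1}},\qquad F_\infty:=\lim_{n\to\infty}F^n_{\min}.
\]
For $p=q=1$, the basic estimate of \cite[Proposition 5.2]{LTZ} is
\begin{equation}\label{eq:old}
\sum_n|\nabla F(\bX_+^n)|^2\min\big\{1,|\nabla F(\bX^n_-)|^2\big\}<\infty .
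\end{equation}
Its counterpart in \cite[Proposition 3.1]{TZ} gives summability of the $(2+2p)$-th power of the smaller of the two gradients. In \cite[Theorem 5.4]{LTZ} it is inferred from \eqref{eq:old} that every limit point of $\bX^n_-$ is critical. However, the product in \eqref{eq:old} can be small through its first factor alone. A light agent may then bounce across a valley, with a large gradient and almost no descent, and still be the minimizer infinitely often. We shall see that this can happen, and that generically it does not.

\section{Convergence and error analysis --- the heaviest agents}\label{sec:leaders}

In this section $F\in C^2(\R^d)$ is arbitrary.

\subsection{Convergence to a band of critical points}
The starting point is that the role of heaviest agent is never passed uphill.

\begin{lemma}\label{lem:heavy}
We have $F(\bX^0_+)=F^0_{\min}$, and for all $n\ge0$,
\begin{equation}\label{eq:heavy}
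F(\bX_+^{n+1})\le F(\bX_+^n)-\lambda h_-|\nabla F(\bX_+^n)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that agent $j$ is strictly higher than agent $j_n$ at time $n$. Then $j\ne i_n$ and $\eta^n_j>\eta^n_{j_n}$, so
\[
m_j^{n+1}\le\big(1-(\eta_j^n)^p\big)m^n_{j_n}<\big(1-(\eta^n_{j_n})^p\big)m^n_{j_n}\le m^{n+1}_{j_n}.
\]
Thus $j\ne j_{n+1}$, which shows that $F(\bX^n_+)\le F(\bx^n_{j_n})$. For $n=0$ this is the first claim. At time $n+1$ it reads $F(\bX_+^{n+1})\le F(\bx^{n+1}_{j_{n+1}})$. Since $\widetilde m^{n+1}_{j_{n+1}}=1$, \eqref{eq:heavy} now follows from \eqref{eq:armijo} and \eqref{eq:hlow}.
\end{proof}

\begin{theorem}\label{thm:leaders}
Every SBGD run in $\Omega$ satisfies $F(\bX^n_+)\downarrow F_\infty$ and
\begin{equation}\label{eq:sum}
\sum_{n\ge0}|\nabla F(\bX^n_+)|^2\le\frac{F^0_{\min}-F_\infty}{\lambda h_-}.
\end{equation}
In particular, all limit points of $\bX^n_+$ are critical points of height $F_\infty$.
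\end{theorem}

\begin{proof}
The height of each agent decreases to a limit which is at least $F_\infty$. If this limit exceeds $F_\infty$, then $\eta^n_i$ is eventually bounded away from zero, and $m_i^n\to0$. The heaviest agent has mass at least $1/N$. Hence, for large $n$, it is one of the agents whose heights tend to $F_\infty$. This gives $F(\bX^n_+)\to F_\infty$, and \eqref{eq:sum} follows by summing \eqref{eq:heavy}.
\end{proof}

Observe that \eqref{eq:sum} is the classical bound for one agent launched from the best initial position. Compared with \eqref{eq:old}, the second factor is gone, and the constant does not involve $N,p,q$ or $\epsilon$.

\subsection{Rates under a flatness bound}
Assume that for some $\beta\in(1,2]$ and $\mu,r>0$,
\begin{equation}\label{eq:loj}
\mu\big(F(\bx)-F_\infty\big)\le|\nabla F(\bx)|^\beta\qquad\text{whenever }\bx\in\Omega,\quad 0\le F(\bx)-F_\infty\le r.
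\end{equation}
For analytic $F$, the \L ojasiewicz inequality \cite{Loj} provides such a bound near each point of $\Omega\cap\{F=F_\infty\}$, and \eqref{eq:loj} follows by compactness. Set $s:=2/\beta-1\in[0,1)$ and
\[
\omega_\kappa(k):=\begin{cases} re^{-\kappa k},&\beta=2,\\ (r^{-s}+s\kappa k)^{-\beta/(2-\beta)},&\beta<2.\end{cases}
\]
If $0\le e_{k+1}\le e_k-\kappa e_k^{1+s}$ and $e_0\le r$, then $e_k\le\omega_\kappa(k)$. This is clear for $s=0$. For $s>0$, convexity gives $e_{k+1}^{-s}\ge e_k^{-s}+s\kappa$ as long as $e_{k+1}>0$.

\begin{theorem}\label{thm:rates}
Assume \eqref{eq:loj}. Let $\kappa=\lambda h_-\mu^{2/\beta}$, and let $n_0$ be the first time at which $F(\bX^n_+)\le F_\infty+r$. Then, for all $p,q>0$,
\begin{equation}\label{eq:rates}
0\le F(\bX^n_-)-F_\infty\le F(\bX^n_+)-F_\infty\le\omega_\kappa(n-n_0),\qquad n\ge n_0 .
\end{equation}
If $p>s$, in particular if $p\ge1$, then all masses converge, and each agent with a positive limiting mass converges to a critical point of height $F_\infty$. In that case $\bX^n_+$ has at most $N$ limit points.
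\end{theorem}

\begin{proof}
Inserting \eqref{eq:loj} in \eqref{eq:heavy} gives the recursion above, and hence \eqref{eq:rates}.

Let $p>s$, and consider an agent with $\limsup m^n_i>2b>0$. By the previous proof, $e_n:=F(\bx^n_i)-F_\infty$ decreases to $0$. Since $\sum_k\omega_{\kappa b^q}(k)^p<\infty$, dominated convergence provides a time $n_1$ with
\[
m_i^{n_1}\ge2b,\qquad e_{n_1}\le r,\qquad \epsilon^{-p}\sum_{k\ge0}\min\{e_{n_1},\omega_{\kappa b^q}(k)\}^p\le b .
\]
Suppose that $m^l_i\ge b$ for $n_1\le l\le n$. By \eqref{eq:armijo} and \eqref{eq:loj}, $e_l\le\min\{e_{n_1},\omega_{\kappa b^q}(l-n_1)\}$ for these $l$. The mass lost at time $l$ is at most $(e_l/\epsilon)^p$, so $m_i^{n+1}\ge b$. By induction the mass never falls below $b$. Its losses are summable, so it converges.

We conclude with the standard length argument \cite{AMA}. For $n\ge n_1$,
\[
e_n-e_{n+1}\ge\lambda b^q|\nabla F(\bx^n_i)|\,|\bx_i^{n+1}-\bx_i^n|\ge\lambda b^q(\mu e_n)^{1/\beta}|\bx_i^{n+1}-\bx_i^n| .
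\]
If $e_n=0$, the agent is at rest. Otherwise concavity gives $|\bx_i^{n+1}-\bx_i^n|\le C(e_n^{1-1/\beta}-e_{n+1}^{1-1/\beta})$. Thus $\bx^n_i$ converges, and its limit is critical by \eqref{eq:hlow}.
\end{proof}

The orders in \eqref{eq:rates} are those of \cite[Theorem 5.6]{LTZ}. They now hold along the whole sequence, whether or not the minimizer ever becomes the heaviest agent.

\section{Convergence and error analysis --- the whole swarm}\label{sec:swarm}

We retain only two facts about an agent: its height does not increase, and by \eqref{eq:hlow} its step sizes lie in a finite set. Given a finite set $H\subset(0,\infty)$, an \emph{$H$-path} of $F$ is a finite or infinite sequence in $\Omega$ such that
\[
\by_{k+1}=\by_k-\tau_k\nabla F(\by_k),\qquad\tau_k\in H,\qquad F(\by_{k+1})\le F(\by_k).
\]
We give $C^2(\R^d)$ the topology of locally uniform convergence of derivatives up to order two. It is a complete metrizable space.

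\subsection{A descent bound without masses}
Let $\cG_H$ be the set of $F\in C^2(\R^d)$ with the following three properties.
\begin{itemize}
\item[(G1)] The critical points of $F$ in $\Omega$ are interior and non-degenerate, and their heights are distinct.
\item[(G2)] Every $H$-path $\by_0,\ldots,\by_{d+1}$ with $\nabla F(\by_0)\ne0$ satisfies $F(\by_{d+1})<F(\by_0)$.
\item[(G3)] If $a_1,\ldots,a_d$ are the eigenvalues of $D^2F$ at a critical point in $\Omega$, then for all $\tau_0,\ldots,\tau_{d-1}\in H$,
\[
\det\big[\pi_k(a_l)\big]_{0\le k<d,\;1\le l\le d}\ne0,\qquad\pi_k(a):=(2-\tau_ka)\prod_{j<k}(1-\tau_ja)^2 .
\]
\end{itemize}
Condition (G2) comes from a count: staying on one level for $d+1$ steps imposes $d+1$ equations on the $d$ coordinates of $\by_0$. Condition (G3) plays the same role for the linearized steps at a critical point.

\begin{lemma}\label{lem:window}
Let $F\in\cG_H$. There are $c>0$ and a neighborhood of $F$ such that every $H$-path $\by_0,\ldots,\by_{d+1}$ of every $G$ in this neighborhood satisfies
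\begin{equation}\label{eq:window}
G(\by_0)-G(\by_{d+1})\ge c\,|\nabla G(\by_0)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $G_j\to F$ and $H$-paths $(\by^j_k)_k$ of $G_j$, with gradients $\bg^j_k=\nabla G_j(\by^j_k)$, such that
\begin{equation}\label{eq:contra}
\bg^j_0\ne0,\qquad G_j(\by^j_0)-G_j(\by^j_{d+1})=o(|\bg^j_0|^2).
\end{equation}
After passing to a subsequence, the step sizes $\tau_k$ do not depend on $j$, and $\by^j_k\to\by_k$. The limit is an $H$-path of $F$ of constant height. By (G2), $\by_0$ is critical, so all the $\by_k$ equal $\by_0$.

Let $A=D^2F(\by_0)$. On the segments $[\by^j_k,\by^j_{k+1}]$ the Hessians of $G_j$ tend uniformly to $A$. Therefore
\begin{align*}
\bg^j_{k+1}&=\big(I-\tau_kA+o(1)\big)\bg^j_k,\\
G_j(\by^j_k)-G_j(\by^j_{k+1})&=\frac{\tau_k}2\big\langle\big(2I-\tau_kA+o(1)\big)\bg^j_k,\bg^j_k\big\rangle .
\end{align*}
We may assume that $\bg_0^j/|\bg_0^j|$ tends to a unit vector $\bv$. Then the $k$-th decrement, divided by $|\bg^j_0|^2$, tends to $\frac{\tau_k}2\langle\pi_k(A)\bv,\bv\rangle$. The decrements are non-negative, so by \eqref{eq:contra} each of these limits is zero. In an orthonormal eigenbasis of $A$ this reads
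\[
\sum_{l=1}^d\pi_k(a_l)\,v_l^2=0,\qquad k=0,\ldots,d-1 .
\]
By (G3), $\bv=0$, a contradiction.
\end{proof}

Next we show that (G1)--(G3) are generic. Perturbing by polynomials and counting dimensions is a method which we borrow from the theory of prevalence and delay embeddings \cite{HSY,SYC}. Let $\cP$ be the space of polynomials on $\R^d$ of degree at most $2d+3$, equipped with Lebesgue measure.

\begin{proposition}\label{prop:generic}
The set $\cG_H$ is open. For every $F\in C^2(\R^d)$ and almost every $P\in\cP$ we have $F+P\in\cG_H$. In particular, $\cG_H$ is dense.
\end{proposition}

\begin{proof}
Under (G1), there are finitely many critical points in $\Omega$. Their number is unchanged by small perturbations, and they vary continuously along with their heights and Hessians. So (G1) and (G3) persist. Condition (G2) persists by Lemma \ref{lem:window}. Hence $\cG_H$ is open.

Write $G=F+P$. We use two elementary facts.

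\smallskip\noindent
\emph{Interpolation.} At $m\le d+2$ distinct points, the values and gradients of $P\in\cP$ can be prescribed arbitrarily. Indeed, take $P=\sum_k\ell_k(\bx)\prod_{j\ne k}|\bx-\by_j|^2$ with suitable affine $\ell_k$.

\smallskip\noindent
\emph{Counting.} Let $Y$ be a manifold of dimension $u<e$. Let $\Phi:Y\times\cP\to\R^e$ be $C^1$, with each $\Phi(y,\cdot)$ affine and onto. Then for almost every $P$, the equation $\Phi(\cdot,P)=0$ has no solution. Indeed, $\Phi^{-1}(0)$ is a $C^1$ manifold of dimension $\dim\cP+u-e<\dim\cP$, so its projection to $\cP$ is null.

\smallskip
We apply the count to the following finitely many systems. The points within each system are distinct, so surjectivity follows from interpolation.
\begin{itemize}
\item[(a)] A critical point on $\partial\Omega$. Here $u=d-1$ and $e=d$.
\item[(b)] Two critical points of equal height. Here $u=2d$ and $e=2d+1$.
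\item[(c)] Points $\by_0,\ldots,\by_{d+1}$ of equal height with $\tau_k\nabla G(\by_k)=\by_k-\by_{k+1}$ for $k\le d$, where $\tau_k\in H$ are given. Here $u=d(d+2)$ and $e=(d+1)^2=u+1$.
\item[(d)] Points $\by_0,\ldots,\by_{m-1}$ of equal height, $2\le m\le d+1$, with $\tau_k\nabla G(\by_k)=\by_k-\by_{k+1}$ for $k<m$, where $\by_m$ stands for a given one of $\by_0,\ldots,\by_{m-1}$. Here $u=md$ and $e=md+m-1$.
\end{itemize}
For almost every $P$ none of them has a solution. A path violating (G2) solves (c) if its points are distinct. Otherwise, cut at its first repetition, it solves (d); note that $m\ge2$ because $\by_1\ne\by_0$. This proves (G2), and all of (G1) except non-degeneracy.

It remains to treat the Hessians. The polynomials $\pi_k$ have distinct degrees, so $\det[\pi_k(a_l)]$ is a non-zero polynomial in $(a_1,\ldots,a_d)$. Its square is symmetric in the $a_l$, and is therefore a non-zero polynomial in the entries of the matrix. Hence the symmetric matrices which are singular or violate (G3) form a closed null set $\Sigma$.

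Fix all coefficients of $P$ except those of $\langle\mathbf b,\bx\rangle+\frac12\langle B\bx,\bx\rangle$, with $B$ symmetric, and absorb the fixed part into $F$. By Fubini's theorem, $Z=\{(\bz,B):D^2F(\bz)+B\in\Sigma\}$ is null. The pairs $(\mathbf b,B)$ for which $G$ has a critical point with Hessian in $\Sigma$ form the image of $Z$ under
\[
(\bz,B)\mapsto(-\nabla F(\bz)-B\bz,\;B).
\]
This is a $C^1$ map between spaces of equal dimension, so the image is null. Another application of Fubini's theorem completes the proof.
\end{proof}

\subsection{Geometric convergence of every agent}

\begin{lemma}\label{lem:paths}
Let $F\in\cG_H$. There are $C>0$ and $\varrho\in(0,1)$ such that every infinite $H$-path satisfies
\begin{equation}\label{eq:count}
\#\{k:|\nabla F(\by_k)|\ge\delta\}\le C\log(2+1/\delta)\quad\text{for all }\delta>0,\qquad\sum_k|\by_{k+1}-\by_k|\le C,
\end{equation}
and converges to a critical point $\bz$, with $|\by_k-\bz|=O(\varrho^k)$.
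\end{lemma}

\begin{proof}
Write $F_k=F(\by_k)$ and $\bg_k=\nabla F(\by_k)$. By \eqref{eq:window}, $\bg_k\to0$, so the finite set $V$ of critical values in $\Omega$ is not empty. Let $\Delta(t)=\operatorname{dist}(t,V)$. Near a non-degenerate critical point $\bz$ we have $|F(\bx)-F(\bz)|\lesssim|\bx-\bz|^2\lesssim|\nabla F(\bx)|^2$. By compactness there is $\mu\in(0,1/c)$ with
\[
\mu\,\Delta(F(\bx))\le|\nabla F(\bx)|^2,\qquad\bx\in\Omega .
\]
Let $\Psi$ be a primitive of $1/(\delta^2+\Delta(t))$. Suppose that $|\bg_k|\ge\delta$, and put $u=\delta^2+\Delta(F_k)$. Then \eqref{eq:window} gives $F_k-F_{k+d+1}\ge c'u$, with $c'=c\mu/(1+\mu)$. Since $\Delta$ is $1$-Lipschitz,
\[
\Psi(F_k)-\Psi(F_{k+d+1})\ge\int_0^{c'u}\frac{dt}{u+t}=\log(1+c').
\]
The left side is non-negative for every $k$. Its sum over $k$ is at most
\[
(d+1)\big(\Psi(\max_\Omega F)-\Psi(\min_\Omega F)\big)\le2(d+1)\,\#V\,\log(1+M/\delta^2),
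\]
where $M$ is the oscillation of $F$ on $\Omega$. This proves the first bound in \eqref{eq:count}. Integrating it over $0<\delta<\max_\Omega|\nabla F|$ bounds $\sum_k|\bg_k|$, and proves the second.

Thus $\by_k$ converges to a critical point $\bz$. For large $k$ we have $e_k:=F_k-F(\bz)=\Delta(F_k)$, so $e_{k+d+1}\le(1-c\mu)e_k$. Finally $|\by_k-\bz|^2\lesssim|\bg_k|^2\le e_k/c$, and we may take $\varrho=(1-c\mu)^{1/(2d+2)}$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\Omega,h_0,\gamma$ and $\lambda$. There is an open and dense set $\cG\subset C^2(\R^d)$, which contains $F+P$ for every $F\in C^2(\R^d)$ and almost every $P\in\cP$, with the following property. For each $F\in\cG$ there are $c,C>0$ and $\varrho\in(0,1)$ such that, for all $N,p,q,\epsilon$ and every SBGD run in $\Omega$:
\begin{itemize}
\item[(i)] every agent satisfies the mass-free descent bound \eqref{eq:main};
\item[(ii)] every agent travels a total distance at most $C$, and has $|\nabla F(\bx^n_i)|\ge\delta$ for at most $C\log(2+1/\delta)$ values of $n$;
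\item[(iii)] every agent converges to a critical point $\bz_i$, with $|\bx_i^n-\bz_i|=O(\varrho^n)$;
\item[(iv)] the whole sequences $\bX^n_-$ and $\bX^n_+$ converge, at the same rate, to the lowest of the points $\bz_i$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $H_k=\{h_0,\gamma h_0,\ldots,\gamma^kh_0\}$ and $\mathcal U_k=\{F:\gamma^kh_0L(F)<2(1-\lambda)\}$. Since $L(F)$ depends continuously on $F$, the sets $\mathcal U_k$ are open, and they cover $C^2(\R^d)$. Define
\[
\cG:=\bigcup_k\,(\mathcal U_k\cap\cG_{H_k})\supset\bigcap_k\cG_{H_k}.
\]
The claims about the size of $\cG$ follow from Proposition \ref{prop:generic}. If $F\in\mathcal U_k$, backtracking stops no later than at $\gamma^kh_0$, so each agent follows an $H_k$-path. Lemmas \ref{lem:window} and \ref{lem:paths} give (i)--(iii). By Theorem \ref{thm:leaders}, for large $n$ both $\bX^n_-$ and $\bX^n_+$ are positions of agents with $F(\bz_i)=F_\infty$. By (G1) these agents share one limit, and (iv) follows.
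\end{proof}

\subsection{Convergence to local minima}
With a small constant step size, saddles are avoided because of the stable manifold theorem \cite{LSJR}. Mu\c{s}at and Boumal \cite{MB} extend this to a line search which is modified so that its step size eventually freezes. In SBGD the step sizes need not freeze, and they depend on the other agents. We therefore treat all sequences of step sizes at once.

\begin{theorem}\label{thm:minima}
There is a dense $G_\delta$ subset $\cG_0$ of $C^2(\R^d)$, contained in $\cG$, with the following property. For each $F\in\cG_0$ there is a compact null set $S\subset\Omega$ such that, in every SBGD run in $\Omega$, every agent which starts outside $S$ converges to a non-degenerate local minimizer. The set $S$ does not depend on $N,p,q,\epsilon$ or on the positions of the other agents.
\end{theorem}

\begin{proof}
For $F\in\cG_H$, let $S_H(F)$ be the set of starting points of infinite $H$-paths whose limit is not a local minimizer.

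\smallskip\noindent
\emph{Step 1: if $F_j\to F$ within $\cG_H$, and $\by^j\in S_H(F_j)$ tend to $\by$, then $\by\in S_H(F)$.} Take the corresponding paths. Since $H$ is finite, a diagonal subsequence converges termwise to an $H$-path of $F$ starting at $\by$. By Lemma \ref{lem:paths} it has a limit $\bz$. Suppose that $\bz$ is a local minimizer.

There are $0<\mu\le\Lambda$ and $r>0$ such that, for large $j$, $F_j$ has a critical point $\bz_j\to\bz$ with $\mu I\le D^2F_j\le\Lambda I$ on the ball $B_r(\bz_j)$. Put
\[
r_1=\frac r{1+\Lambda\max H},\qquad U_j=\Big\{\bx\in B_r(\bz_j):F_j(\bx)<F_j(\bz_j)+\frac\mu2r_1^2\Big\}.
\]
Then $B_{r_1\sqrt{\mu/\Lambda}}(\bz_j)\subset U_j\subset B_{r_1}(\bz_j)$. A step from $U_j$ lands in $B_r(\bz_j)$ and does not raise the height, so no $H$-path of $F_j$ leaves $U_j$. By termwise convergence, the $j$-th path enters $U_j$ when $j$ is large. It then converges to the only critical point there, the minimizer $\bz_j$. This contradicts its choice.

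It follows that $S_H(F)$ is compact, and that each open set containing $S_H(F)$ also contains $S_H(G)$ for all $G$ near $F$. Hence the Lebesgue measure $|S_H(F)|$ is upper semicontinuous on $\cG_H$.

\smallskip\noindent
\emph{Step 2: $|S_H|$ vanishes on a dense set.} Let $F\in\cG_H$. Let $Q_\bz$ be its second order Taylor polynomial at a critical point $\bz\in\Omega$, and let $\chi$ be a smooth cutoff equal to $1$ near the origin. As $r\to0$,
\[
\widetilde F:=F+\sum_\bz\chi\Big(\frac{\cdot-\bz}r\Big)(Q_\bz-F)\longrightarrow F\quad\text{in }C^2 .
\]
For small $r$, the loss $\widetilde F$ belongs to $\cG_H$, has the same critical points in $\Omega$, and is quadratic near each of them.

Each point of $\Omega$ lies in at most $d$ of the closed sets $\{\bx\in\Omega:\sigma\text{ is an eigenvalue of }D^2\widetilde F(\bx)\}$, $\sigma\in\R$. So only countably many of them have positive measure (compare \cite[Lemma 2]{MB}). We can thus choose $t$ arbitrarily close to $1$ so that $G=t\widetilde F$ belongs to $\cG_H$ and each map $T_\tau=\mathrm{id}-\tau\nabla G$, $\tau\in H$, has an invertible Jacobian almost everywhere in $\Omega$. By the inverse function theorem, the preimage in $\Omega$ of a null set under $T_\tau$ is null.

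Let an $H$-path of $G$ converge to a critical point $\bz$ which is not a local minimizer. Fix an eigenvector $\bv$ of $D^2G(\bz)$ with eigenvalue $a<0$. For large $k$,
\[
\langle\by_{k+1}-\bz,\bv\rangle=(1+\tau_k|a|)\langle\by_k-\bz,\bv\rangle .
\]
Convergence forces $\by_k$ to lie in the hyperplane $\bz+\bv^\perp$. Therefore $S_H(G)$ is covered by the preimages of finitely many hyperplanes under the countably many finite compositions of the maps $T_\tau$. It is null.

\smallskip\noindent
\emph{Step 3.} By Steps 1 and 2, the sets $\{F\in\cG_{H_k}:|S_{H_k}(F)|<1/j\}$ are open and dense. Let $\cG_0$ be their intersection over all $j$ and $k$, which is dense by Baire's theorem. For $F\in\cG_0\cap\mathcal U_k$, take $S=S_{H_k}(F)$.
\end{proof}

\begin{remark}
The proofs of Theorem \ref{thm:main}(i)--(iii) and Theorem \ref{thm:minima} never use \eqref{eq:mass}. They apply to any communication protocol with relative masses in $[0,1]$, and to the survivors of any elimination policy. Note that the two theorems use different notions of genericity. Theorem \ref{thm:main} covers almost every polynomial perturbation of a given loss, so it is generic among smooth or analytic losses too. Theorem \ref{thm:minima} is asserted only in the $C^2$ topology.
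\end{remark}

\subsection{The window cannot be shortened}

\begin{proposition}\label{prop:sharp}
For every $d$ there is a non-empty open set of losses for which \eqref{eq:main}, with $d$ steps in place of $d+1$, does not hold with any $c>0$ independent of the run.
\end{proposition}

\begin{proof}
Take a basis $\bv_1,\ldots,\bv_d$ of short vectors, so that the points $\by_k=\by_0-h_0(\bv_1+\cdots+\bv_k)$, $0\le k\le d$, are interior to $\Omega$. Set $\bv_{d+1}=0$. Choose a smooth $F$ with
\[
F(\by_k)=0,\qquad\nabla F(\by_k)=\bv_{k+1},\qquad D^2F(\by_k)=0,
\]
with $F(\bz)=-1$ at one more interior point $\bz$, and with $F\ge1$ outside $\Omega$. For $G$ near $F$, let $T=\mathrm{id}-h_0\nabla G$ and
\[
\Gamma_G(\bx)=\big(G(T^{k-1}\bx)-G(T^k\bx)\big)_{k=1}^d .
\]
Then $\Gamma_F(\by_0)=0$, and the rows $\bv_k-\bv_{k+1}$ of $D\Gamma_F(\by_0)$ are independent. The map $\Gamma_G$ is $C^1$-close to $\Gamma_F$. Hence for each small $\delta>0$ there is $\bx$ near $\by_0$ with $\Gamma_G(\bx)=(\delta,\ldots,\delta)$ and $|\nabla G(\bx)|\ge|\bv_1|/2$.

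Start one agent at $\bz$ and $N-1$ agents at $\bx$. The run stays in $\Omega$. The first agent acquires a mass of at least $\frac12(1+2\epsilon)^{-p}$ at once, and the others have relative mass $O(1/N)$ while it remains the minimizer. For large $N$ they accept the step $h_0$ in each of the first $d$ iterations. Their total descent is $d\delta$, which is arbitrarily small.
\end{proof}

\section{Exceptional losses --- one-dimensional problems}\label{sec:1D}

In this section $d=1$, $N=2$ and $h_0=1$. By a \emph{full step} we mean $x\mapsto x-F'(x)$.

\subsection{An explorer which never settles}
A line search with zero descent parameter can be caught in a cycle \cite[Counterexample 3.2]{SBC}. The same can happen to a light agent, even for the strictly convex analytic loss $F(x)=4\sqrt{3+x^2}$.

Start the agents at $0$ and $6/5$. We have $F'(1)=2$, and on $[1,6/5]$ we have $5/4\le F''\le3/2$ and $|F'|^2<6$. So a full step maps $|x|=1+u$ to $|x|=1+u'$ with $u/4\le u'\le u/2$, reverses the sign of $x$, and lowers $F$ by at least $u$. Along this orbit the two heights differ by more than $1$, so the second agent has $\widetilde m^{n+1}\le\theta^{n+1}$, where $\theta=1-(1+\epsilon)^{-p}$. If $\epsilon$ is so small that $\theta^q\le1/30$, then $6\theta^{q(n+1)}\le4^{-n}/5$, and every full step is accepted. The agent approaches the cycle $\{-1,1\}$. Thus neither analyticity nor (G1) can replace genericity in Theorem \ref{thm:main}.

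\subsection{Minimizers with a non-critical limit point}
We now let a cycling agent take the lead infinitely often. It does so by margins so thin that it collects almost no mass.

\begin{theorem}\label{thm:counter}
Let $\lambda,\gamma\in(0,1)$ and $p,q,\epsilon>0$ be arbitrary. There are a coercive $F\in C^\infty(\R)$ with bounded $F''$, and an SBGD run with two agents, such that
\[
\limsup_{n\to\infty}|F'(\bX^n_-)|=2 .
\]
\end{theorem}

\begin{proof}
The agents are called A and B, and their heights $a_n$ and $b_n$. We construct $F$ along their orbits under full steps, and check that these steps are accepted.

\smallskip\noindent
\emph{Step 1: the orbit of B.} Fix an integer $r>\max\{1,p\}$. For $|x|=1+u$ with $0\le u\le\frac12$, let
\[
F(x)=x^2-1-\frac{u^{r+2}}{r+2},\qquad\text{so that}\quad|F'(x)|=2+2u-u^{r+1}\in[2,3].
\]
Let B start at $x=6$, with $F'(6)=\frac92$ and a large value $F(6)=K$, to be chosen last. A full step brings it to $\frac32$. From then on it alternates sides, with $u_1=\frac12$ and $u_{n+1}=u_n-u_n^{r+1}$. Hence $u_n\sim(rn)^{-1/r}$, $b_n\sim2u_n$, and
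\begin{equation}\label{eq:bdrop}
b_n-b_{n+1}\ge2u_n^{r+1}\ge c_0n^{-2},\qquad n\ge1 .
\end{equation}
Let $t(y)$ be the first $n\ge1$ with $b_n<y$. Then $t(y)\sim2^ry^{-r}/r$ as $y\to0$. So for a sufficiently small $\ell_0\in(0,1)$,
\begin{equation}\label{eq:slow}
t(3y/4)-t(y)\ge c_1y^{-r}\ge40/y,\qquad0<y\le\ell_0 .
\end{equation}
Put $\ell_k=8^{-k}\ell_0$ and $t_k=t(\ell_k/2)$. By \eqref{eq:slow}, $b_n\ge3\ell_k/8$ for $1\le n\le t_k$.

\smallskip\noindent
\emph{Step 2: a staircase for A.} Fix $\phi\in C_c^\infty((1,2))$ with $\max\phi'=1$. Given parameters $s_k\in[0,1]$, define for $0<v\le1$
\[
F(3+v)=\Theta(\alpha e^{-1/v}),\qquad\Theta(y)=y-\sum_{k\ge1}s_k\ell_k\,\phi(y/\ell_k).
\]
The function $\Theta$ is non-decreasing, maps each band $[\ell_k,2\ell_k]$ onto itself, and is the identity elsewhere. We have $|\Theta^{(j)}(y)|\le C_jy^{1-j}$, and hence $|F^{(j)}(3+v)|\le C_j'\alpha v^{-2j}e^{-1/v}$, uniformly in $\ell_0$ and the $s_k$. So $F$ is smooth up to $x=3$. Fix $\alpha$ so small that $|F''|\le1-\lambda$ on $[3,4]$, and take $\ell_0<\alpha/e$.

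On $(3,4]$ the full step is then an increasing self-map, and it lowers $F$ by at least $\frac{1+\lambda}2|F'|^2$. It is accepted whatever the mass. Start A in this interval, at height $\ell_0/4=2\ell_1$. Where $\Theta$ is the identity we have $F'\ge F$, so $a_{n+1}\le a_n-a_n^2/2$ and $1/a_{n+1}\ge1/a_n+1/2$. Consequently:
\begin{itemize}
\item[$(*)$] if $\Theta$ is the identity between $\ell_k/4$ and the current height of A, then this height is at most $\ell_k/4$ within $9/\ell_k$ further steps.
\end{itemize}

\smallskip\noindent
\emph{Step 3: tuning the stairs.} Let any numbers $\delta_k\in(0,\ell_k/3)$ be given. We choose $s_1,s_2,\ldots$ in turn so that, whatever the later parameters,
\begin{equation}\label{eq:tune}
a_{t_k}\le\ell_k/4,\qquad\max_{t_{k-1}<n\le t_k}(a_n-b_n)=\delta_k .
\end{equation}
The first relation holds for $k=0$, and $a_n<b_n$ for $1\le n\le t_0$.

Suppose that $s_1,\ldots,s_{k-1}$ have been chosen. Let $g(s)$ be the maximum in \eqref{eq:tune} when $s_k=s$ and the later parameters vanish. It is continuous in $s$.

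If $s=0$, then A is at height at most $2\ell_k$ at time $t_{k-1}=t(4\ell_k)$. By $(*)$ and \eqref{eq:slow}, it is at height at most $\ell_k/4$ before B falls below $3\ell_k$. Thus $g(0)<0$. If $s=1$, there is a critical point inside the $k$-th band. Agent A cannot cross it, because the step map is increasing. Thus $a_{t_k}>\ell_k$ and $g(1)>\ell_k/2$.

We can therefore pick $s_k$ with $g(s_k)=\delta_k$. At time $n=t(2\ell_k/3)$ we then have $a_n\le b_n+\delta_k<\ell_k$. By $(*)$ and \eqref{eq:slow}, $a_{t_k}\le\ell_k/4$. The later parameters affect A only after its height is at most $\ell_k/4$, which is below $b_n$ for $n\le t_k$. So they preserve \eqref{eq:tune}.

\smallskip\noindent
\emph{Step 4: B stays light.} Let $m^n$ be the mass of B, computed by \eqref{eq:mass} along these two orbits. For $n\ge1$,
\[
m^{n+1}\le w_nm^n+\Big(\frac{(a_n-b_n)_+}\epsilon\Big)^p,\qquad w_n:=1-\Big(\frac{(b_n-a_n)_+}{|b_n-a_n|+\epsilon}\Big)^p .
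\]
Both heights lie in $(0,2)$, so $1\ge w_n\ge w:=1-(2/(2+\epsilon))^p>0$. With $W_n=w_1\cdots w_n$ we obtain
\[
m^{n+1}\le\zeta W_n,\qquad\zeta:=m^1+\sum_{k\ge1}t_kw^{-t_k}(\delta_k/\epsilon)^p .
\]
For $t_k\le j<t(3\ell_k/8)$ we have $b_j-a_j\ge\ell_k/8$. By \eqref{eq:slow} there are at least $c_1\ell_k^{-r}$ such times, and all of them precede $t_{k+1}$. Since $t_{k+2}\le C\ell_k^{-r}$,
\[
W_n\le\exp(-c\,\ell_k^{p-r})\le\exp(-c'n^{1-p/r}),\qquad t_{k+1}\le n<t_{k+2}.
\]
Hence $W_n^q\le C_0n^{-2}$ for all $n\ge1$, with $C_0$ independent of $K$ and of the $\delta_k$.

As $K\to\infty$ we have $m^1\to0$, and the first step of B is accepted. Choose the $\delta_k$ so small, and $K$ so large, that $9(2\zeta)^qC_0\le c_0$. Since $\widetilde m^{n+1}\le2m^{n+1}$ and $|F'|\le3$, the descent required of B in \eqref{eq:armijo} is at most $c_0n^{-2}$. By \eqref{eq:bdrop} and induction on $n$, B accepts every full step.

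\smallskip
We have prescribed $F$ on disjoint compact sets, and we extend it smoothly so that $F=x^2$ for large $|x|$. By \eqref{eq:tune}, B is the unique minimizer infinitely often. Along B we have $|F'|\to2$, while along A we have $F'\to0$.
\end{proof}

\begin{remark}
For large $K$ the requirement $h_0>2/L$ of \cite{LTZ} is met as well. So \cite[Theorem 5.4]{LTZ} does not hold for all smooth losses when all agents survive, even for $p=q=1$. The example relies on a mass tending to zero. It does not concern implementations which discard agents below a fixed mass.
\end{remark}

\section{Remote global minimizers --- $d$-dimensional problems}\label{sec:global}

\subsection{Large swarms}
In a large swarm most agents are almost weightless from the first iteration. By a \emph{weightless orbit} we mean a sequence generated by the backtracking rule \eqref{eq:armijo} with relative mass $0$. One successful weightless orbit suffices for global convergence.

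\begin{proposition}\label{prop:large}
Let $F\in C^2(\R^d)$ be coercive, and suppose that $\min F$ is its only critical value below some level $\ell$. Draw the initial positions independently from a compactly supported law $\rho_0$, on whose support $F$ is not constant. Suppose that there is a weightless orbit $\by_0,\ldots,\by_k$, $k\ge1$, with
\[
\by_0\in\operatorname{supp}\rho_0,\qquad F(\by_0)>\cdots>F(\by_k),\qquad F(\by_k)<\ell .
\]
Then $F_\infty=\min F$ with probability at least $1-Ce^{-cN}$, where $c,C>0$ do not depend on $N$.
\end{proposition}

\begin{proof}
Along the orbit, each of the finitely many trial steps is accepted or rejected by a strict inequality. So there are a neighborhood $U$ of $\by_0$ and $\sigma>0$ with the following property. An agent which starts in $U$, and whose first $k$ relative masses are at most $\sigma$, selects the same step sizes and ends below height $\ell$.

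Choose sets $U',U''$ of positive $\rho_0$-measure with $\Delta:=\inf_{U''}F-\sup_{U'}F>0$. By Hoeffding's inequality there is $\alpha>0$ such that, with probability at least $1-3e^{-cN}$, each of $U,U',U''$ initially contains at least $\alpha N$ agents. On this event the first minimizer receives a mass of at least $b:=\alpha(\Delta/(M+\epsilon))^p$, where $M$ is the oscillation of $F$ on $\operatorname{supp}\rho_0$.

Only minimizers gain mass. Hence the agents $i_0,\ldots,i_n$ together carry at least $b$ at time $n+1$, and $\max_jm_j^{n+1}\ge b/k$ for $n<k$. If $\alpha N>k$, some agent starting in $U$ is not among $i_0,\ldots,i_{k-1}$. Its first $k$ relative masses are at most $k/(bN)$, which is below $\sigma$ for large $N$. Thus $F_\infty<\ell$. By Theorem \ref{thm:leaders}, $F_\infty$ is a critical value, so it equals $\min F$.
\end{proof}

\subsection{SBGD compared with independent agents}
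Consider the Rastrigin landscapes
\[
F(\bx)=\sum_{l=1}^df(x_l),\qquad f(y)=\nu y^2+1-\cos2\pi y,\qquad\nu>0,
\]
whose global minimizer is the origin. The agents start in the remote cube $Q=[B,B+1]^d$, where $B$ is an integer.

\begin{theorem}\label{thm:rastrigin}
Let $h_0\ge1/4$. There are $D,\nu_0>0$, depending only on $d,\lambda,h_0$, such that the following holds whenever $B\ge2D$ and $0<\nu\le\nu_0/B$.
\begin{itemize}
\item[(i)] A GD(BT) agent started anywhere in $Q$ stays within distance $D$ of its starting point. Hence any number of non-communicating agents fail.
\item[(ii)] For SBGD with independent uniform initial positions in $Q$, the minimizers $\bX^n_-$ converge geometrically to the origin with probability at least $1-Ce^{-cN}$, where $c,C>0$ do not depend on $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\psi(y)=\int_0^y(|\sin2\pi t|-\frac12)_+\,dt$, and set
\[
a=\psi(1)\in(0,\tfrac12),\qquad K=\frac{1+\pi h_0}\lambda,\qquad\nu_0=\frac a{8K},\qquad D=2d+\frac{4Kd}a .
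\]

(i) Let $R_n=\sum_l|x^n_l-x^0_l|$, and suppose that $R_j\le D$ for $j<n$. All coordinates $y$ of these iterates satisfy $|y|\le2B$, so $|2\nu y|\le\pi$ and $0\le\psi'(y)\le|f'(y)|$. Since $\psi'$ is $2\pi$-Lipschitz, for $0<h\le h_0$ we get
\[
|\psi(y-hf'(y))-\psi(y)|\le(1+\pi h_0)\,h\,f'(y)^2 .
\]
Summing over coordinates and steps, and using the descent condition of GD(BT), gives
\[
\sum_l|\psi(x_l^n)-\psi(x_l^0)|\le K\big(F(\bx^0)-F(\bx^n)\big).
\]
The left side is at least $a(R_n-d)$. By convexity of $y^2$, the right side is at most $K(2d+2\nu(B+1)R_n)\le2Kd+\frac a2R_n$. Hence $R_n\le D$, and (i) follows by induction.

(ii) We build a descending orbit which advances one cell per step, in the manner of the accelerator modes of the standard map \cite{Chi}. For $1\le j\le B$ and $s\in[\frac14,\frac12]$, a step of size $h_0$ maps the coordinate $j+s$ to $j-1+\Psi_j(s)$, where
\[
\Psi_j(s)=1+s-2\nu h_0(j+s)-2\pi h_0\sin2\pi s .
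\]
We have $2\nu h_0(B+1)<1$. So $\Psi_j(s)$ is strictly increasing in $s$ and strictly decreasing in $j$, with $\Psi_j(\frac14)\le\frac54-\frac\pi2<0$ and $\Psi_j(\frac12)>\frac12$.

Starting from $s_0=0$, we can thus define $s_j\in(\frac14,\frac12)$ by $\Psi_j(s_j)=s_{j-1}$. This sequence increases. Indeed $s_1>s_0$, and $s_j>s_{j-1}$ implies
\[
\Psi_{j+1}(s_j)<\Psi_j(s_j)=s_{j-1}<s_j=\Psi_{j+1}(s_{j+1}).
\]
Therefore $f(j+s_j)$ is strictly increasing in $j$. The points $(j+s_j)(1,\ldots,1)$, for $j=B,B-1,\ldots,0$, form a strictly descending weightless orbit from $Q$ to the origin.

The origin is non-degenerate and $F(\bx)\ge\nu|\bx|^2$. So $0$ is an isolated critical value, and \eqref{eq:loj} holds at this level with $\beta=2$. Proposition \ref{prop:large} and Theorem \ref{thm:rates} now give (ii).
\end{proof}

\begin{remark}
Theorem \ref{thm:rastrigin} separates a success probability tending to one from a success probability equal to zero, for the same backtracking parameters. It is not a complexity bound, since $c$ and $C$ depend on $B$, $\nu$ and $d$ as well as on the parameters of the method. It also requires a gentle trend, $\nu\le\nu_0/B$, and so does not cover the benchmark value $\nu=1/10$ used in \cite{LTZ}.
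\end{remark}

\end{document}
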